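# Compliance under fiscal feedback with periodic budgets: critical period, critical sanction and worst-case rescue cost

Claude

*Autonomous unpublished manuscript*

## Abstract

When enforcement is paid for by those who comply, a society can remain trapped in widespread cheating at a budget that would have kept it honest. In the two-class model of Meacci, Muñoz and Nuño, with a constant budget share and no education, this hysteresis requires a sanction above a critical value, and police alone never produces it. We study how far these conclusions extend when the budget share is an arbitrary periodic function of time, in the absence of education and spontaneous cheating. We prove a closed-form lower bound on the sanction needed for hysteresis, valid for every schedule of a given period. One short crackdown per cycle shows that the bound is sharp whenever the treasury can pay for a whole cycle of maintenance at once. For the reference parameters of the model, police alone can be made bistable if and only if the period exceeds a critical value of about 4.30 years; up to that value every schedule has a single attractor. In the opposite direction, under moderate bounds on spending and on the speed of imitation, no schedule of any period raises the critical sanction. Finally, we bound the ratio of the rescue budget to the maintenance budget over all schedules. The bound is approached for long periods when the efficiency of enforcement or the sanction is large. For the reference rates it equals 10, against 2.78 for constant budgets.

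## 1. Introduction

Enforcement is rarely spread evenly over time. Inspections come in campaigns, police forces organize crackdowns [1, 2], and tax evasion has been found to follow the electoral calendar [3]. The money for enforcement, moreover, comes from those who comply. Nuño, Herrero and Primicerio [4] built this feedback into a population model of cheating. Böttcher et al. [5] showed that the analogous link between health and treatment budgets can make epidemics explosive.

Meacci, Muñoz and Nuño [6] (hereafter MMN) solved a two-class model in which cheating spreads by imitation at rate $\lambda$ and is abandoned spontaneously at rate $\mu$. For a constant budget share spent on enforcement they reached three conclusions. Police alone never produces hysteresis, because of an exact cancellation. Hysteresis appears when the sanction $F$ exceeds an explicit value $F_c$. The budget that rescues a collapsed society is at most $\lambda^2/[4\mu(\lambda-\mu)]$ times the budget that maintains a compliant one. MMN leave time-dependent policies open. We ask how much the timing of the budget can change each conclusion, for better or for worse.

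Periodic coefficients are known to produce behaviour that constant ones exclude, for instance in competition between two species [7]. Sufficient conditions for multiple periodic states have been obtained for seasonal epidemics with saturated treatment [8]. Omelchenko [9] has computed how periodic implementation shifts a local stability boundary in adaptive competition. These works do not involve a treasury fed by compliance. The bounds below hold for all waveforms at once, and we know of no earlier result of this kind for fiscal feedback.

The mechanism is simple. Cheating grows between crackdowns, so it peaks just before one. A crackdown is paid for mostly by recent taxes, since older revenue has gone to ordinary expenses. It is therefore financed by the society at its least compliant, and the cancellation found by MMN fails.

We prove four results, all for the model without education or spontaneous cheating.

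1. No schedule of period $T$ produces hysteresis if $\Lambda\,C(T)\le1$, where $\Lambda$ measures the sanction and $C(T)$ is explicit. If $\Lambda\,C(T)>1$ and one crackdown per cycle is affordable, some schedule is bistable (Theorem 1).
2. If $\Lambda\,C(T)\le1$ and $(\lambda-\mu)T\le2/5$, every schedule has a single attractor (Theorem 2). For the reference parameters this completes the classification of periods, with a threshold of about 4.30 years for police alone (Corollary 2).
3. Under bounds on spending and imitation that allow, for the reference parameters, peaks of more than ten times the maintenance share, timing cannot raise $F_c$ (Theorem 3).
4. The rescue budget is at most $\lambda/\mu$ times the maintenance budget, and this constant is optimal when enforcement efficiency or sanctions may be large. For a fixed period, the worst case reduces to a maximization in one variable, provided that the crackdown is affordable and either $F=0$ or wealth turns over fast enough (Theorem 4).

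## 2. Model

### 2.1. Budget schedules

Let $y$ be the fraction of cheaters, $c=1-y$ the fraction of payers and $w$ the common wealth. Ordinary expenses take a share $\theta$ of the wealth per year and enforcement takes a share $\varphi(t)$. Cheaters are detected at rate $k\varphi w$ and pay a sanction $F\ge0$. Without education or spontaneous cheating, the model of MMN is

$$
\dot y=y\,[\lambda c-\mu-b(c)\,k\varphi(t)w],\qquad \dot w=c-(\theta+\varphi(t))w,\qquad b(c):=1+\lambda Fc. \tag{1}
$$

We assume $\lambda>\mu>0$ and $k,\theta>0$, and write $r=\lambda-\mu$. Solutions starting in $[0,1]\times[0,\infty)$ stay there and are bounded.

A *schedule* is a bounded measurable function $\varphi\ge0$ of period $T$ that is not almost everywhere zero. The period need not be minimal. Differential relations hold almost everywhere. We write $\langle f\rangle$ or $\bar f$ for the mean of $f$ over $[0,T]$.

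### 2.2. Budget and hysteresis

Let $w_0$ be the periodic solution of $\dot w_0=1-(\theta+\varphi)w_0$. We call $(0,w_0)$ the *cheater-free cycle*, and any $T$-periodic solution with $y>0$ a *cheating cycle*. The *budget* of a schedule is its mean detection rate at full compliance,

$$
D:=k\langle\varphi w_0\rangle=k\,(1-\theta\langle w_0\rangle). \tag{2}
$$

For constant $\varphi$ this is the parameter $D=k\varphi/(\theta+\varphi)$ of MMN.

Rare cheaters grow at the mean rate $r-b(1)D$. Hence the cheater-free cycle is linearly stable exactly when $D$ exceeds the maintenance budget

$$
D_T=\frac{r}{1+\lambda F},
$$

whatever the timing. A schedule is *hysteretic* if $D>D_T$ and it has a cheating cycle. It is *bistable* if, in addition, some cheating cycle is linearly stable.

The sanction enters the results through

$$
p(c):=\frac{\lambda c-\mu}{b(c)},\qquad p'(c)=\frac{\lambda(1+\mu F)}{b(c)^2},\qquad \Lambda:=\frac{p(1)}{p'(1)}=\frac{r(1+\lambda F)}{\lambda(1+\mu F)}. \tag{3}
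$$

The function $p$ is increasing and concave, and $p(1)=D_T$. Therefore

$$
p(c)\le D_T\,(1-y/\Lambda). \tag{4}
$$

The number $\Lambda$ increases with $F$. In this notation, MMN [6, Corollary 3] show that some constant budget is bistable if and only if $\Lambda>1$, that is, $\lambda>2\mu$ and $F>F_c=\mu/[\lambda(\lambda-2\mu)]$.

**Parameters.** The reference values are those of MMN: $\lambda=0.1$, $\mu=0.01$ and $k=\theta=1$, with time in years. They give $F_c=1.25$.

## 3. Reduction and global dynamics

We first reduce the long-run dynamics to cycles. The proof is the classical one for planar periodic systems [7, 10].

**Proposition 1.** *System (1) preserves the order defined by $y_1\le y_2$, $w_1\ge w_2$. Every solution converges to the cheater-free cycle or to a cheating cycle. If $D<D_T$, every solution with $y(0)>0$ converges to a cheating cycle.*

*Proof.* For two solutions, $(y_2-y_1,\,w_1-w_2)$ satisfies a linear system with bounded coefficients and nonnegative off-diagonal entries. The closed first and third quadrants are therefore forward invariant, which is the first claim.

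Apply this to a solution and its translate by $T$. Their difference either enters one of these quadrants and stays there, or never meets the axes. In both cases the bounded sequences $y(nT)$ and $w(nT)$ are eventually monotone. They converge to a fixed point of the period map.

If a solution with $y(0)>0$ converges to the cheater-free cycle, the increment of $\log y$ per period tends to $T(r-b(1)D)$. This limit cannot be positive, so $D\ge D_T$. ∎

In particular, under a hysteretic schedule a society that starts with more cheaters and less wealth than a cheating cycle never recovers.

Every cheating cycle satisfies $\dot y\le y(r-\lambda y)$, with strict inequality where $\varphi>0$. Comparison with the logistic equation gives

$$
0<y<r/\lambda,\qquad c>\mu/\lambda,\qquad p(c)>0. \tag{5}
$$

To eliminate the wealth we use the adjoint of its equation. Let

$$
q(t)=\int_t^\infty\varphi(s)\exp\Big(-\int_t^s(\theta+\varphi)\Big)\,ds,\qquad Q=kq .
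$$

Thus $q(t)$ is the fraction of a tax paid at time $t$ that is eventually spent on enforcement. It is periodic, lies in $(0,1)$, and satisfies $\dot q=\theta q-\varphi(1-q)$. Direct differentiation shows that

$$
\dot z=f-(\theta+\varphi)z\quad\Longrightarrow\quad \frac{d}{dt}(Qz)=Qf-k\varphi z. \tag{6}
$$

Taking $z=w_0$ gives $\langle Q\rangle=D$. Next put $L(y)=\int_y^1 ds/[s\,b(1-s)]$. Along solutions with $y>0$,

$$
\dot L=k\varphi w-p(c),\qquad \frac{d}{dt}(L+Qw)=Qc-p(c). \tag{7}
$$

Every cheating cycle therefore satisfies the balance

$$
D-\langle Qy\rangle=\langle Qc\rangle=\langle p(c)\rangle. \tag{8}
$$

Timing enters the left-hand side through the correlation between $Q$ and $y$. These functions can fall abruptly, but their growth rates are at most $\theta$ and $r$. To exploit this, define the periodic sawtooth of mean one

$$
\sigma(t)=\frac{\theta T\,e^{\theta t}}{e^{\theta T}-1}\quad(0\le t<T),\qquad \sigma_T:=\sigma(T^-)=\frac{\theta T}{1-e^{-\theta T}},
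$$

and the constant

$$
C=C(T):=\frac{\langle\sigma e^{rt}\rangle}{\langle e^{rt}\rangle}=\frac{\theta rT}{2(\theta+r)}\Big(\coth\frac{\theta T}{2}+\coth\frac{rT}{2}\Big). \tag{9}
$$

Since $x\coth x$ increases from $1$ to $\infty$, so does $C(T)$.

The next lemma writes $Q$ as a mixture of sawteeth. Reduction to extreme functions is a standard way of proving sharp inequalities for products; see, for example, [11]. We write $(f*g)(t)=T^{-1}\int_0^Tf(s)g(t-s)\,ds$.

**Lemma 1.** *For every schedule, $Q=\nu*\sigma$ with $\nu\ge0$ and $\langle\nu\rangle=D$. Moreover, there is a periodic function $K$ with $0<K\le2\langle K\rangle$ such that every periodic Lipschitz function $g$ satisfies*

$$
CD\langle g\rangle-\langle Qg\rangle=\langle K\,(rg-\dot g)\rangle. \tag{10}
$$

*Proof.* Put $\nu=Q-\dot Q/\theta\ge0$. Then $Q(t)=\int_t^\infty\theta\nu(s)e^{-\theta(s-t)}ds$, and summing over periods gives $Q=\nu*\sigma$.

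Let $G$ solve $\dot G+rG=C-\sigma$ on $[0,T]$ with $G(0)=0$. By (9), $G(T)=0$. Since $C>1>\sigma(0)$,

$$
\ddot G(0)=-r(C-\sigma(0))-\theta\sigma(0)<0,\qquad \frac{d}{dt}\big(e^{rt}\ddot G\big)=-\theta^2e^{rt}\sigma<0 .
$$

Thus $G$ is strictly concave. It is positive on $(0,T)$, and comparison with the inscribed triangle gives $\max G\le2\langle G\rangle$.

Extend $G$ periodically and set $K=\nu*G$. Then $0<K\le D\max G\le2\langle K\rangle$ and $\dot K+rK=CD-Q$. Multiplying by $g$ and integrating by parts gives (10). ∎

We also need a test for stability. From now on $b$, $p$ and $p'$ without an argument are evaluated along the cycle under consideration.

**Lemma 2.** *If a cheating cycle is not linearly stable, there are $\gamma\in(0,1]$ and positive periodic functions $\xi$, $\zeta$ and $\psi=yb\,\xi$ such that*

$$
\dot\xi=\gamma k\varphi\zeta-p'\psi,\qquad \dot\zeta=\psi-(\theta+\varphi)\zeta. \tag{11}
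$$

*They satisfy $\langle p'\psi\rangle\le\langle Q\psi\rangle$ and $\dot\xi\ge-\lambda y\xi$.*

*Proof.* For $\gamma=1$, system (11) is the variational equation in the variables $\xi=-\delta L$ and $\zeta=-\delta w$, with $\psi=\delta y$. By hypothesis its monodromy matrix has spectral radius at least $1$. For $\gamma=0$ the matrix is triangular, with spectral radius below $1$. Hence the spectral radius equals $1$ for some $\gamma\in(0,1]$. For this $\gamma$ the matrix has positive entries, and its Perron vector gives a positive periodic solution.

Averaging (11) and using (6), we get $\langle p'\psi\rangle=\gamma\langle k\varphi\zeta\rangle=\gamma\langle Q\psi\rangle$. Finally, (5) gives $b\ge1+\mu F$, so $p'b\le\lambda$ and $\dot\xi\ge-\lambda y\xi$. ∎

## 4. When does a budget cycle create hysteresis?

### 4.1. One crackdown per cycle

For $0<a<r/\lambda$, let $Y_a$ be the solution of $\dot Y=Y(r-\lambda Y)$ on $[0,T]$ with $Y_a(0)=a$. It describes the growth of cheating without enforcement. Define

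$$
\mathcal D(a)=\frac{\langle p(1-Y_a)\rangle}{\langle\sigma\,(1-Y_a)\rangle},\qquad D^*(T)=\sup_{0<a<r/\lambda}\mathcal D(a). \tag{12}
$$

**Proposition 2.** *The budgets of the $T$-periodic schedules that have a linearly stable cheating cycle are dense in the interval $\big(0,\min\{D^*(T),\,k/\sigma_T\}\big)$.*

*Proof.* The function $\mathcal D$ is smooth and tends to $0$ as $a\to r/\lambda$. By the mean value theorem, every open subinterval of $(0,D^*)$ contains a value $\mathcal D(a)$ with $\mathcal D'(a)<0$. Fix such an $a$ with $\mathcal D(a)<k/\sigma_T$. We construct the cycle first and then read off the schedule.

*Step 1: the schedule.* Let $y=Y_a$ on $[0,T-\varepsilon]$, let $y$ decrease linearly to $a$ on $[T-\varepsilon,T]$, and extend it periodically. The function $d:=\dot L+p(c)$ vanishes on the first interval and is positive and bounded on the second. Its mean is $\langle p(c)\rangle$. The periodic solution of $\dot w=c-\theta w-d/k$ satisfies

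$$
(1-e^{-\theta T})\,w(t)=\int_{t-T}^te^{-\theta(t-s)}\big(c(s)-d(s)/k\big)\,ds .
$$

As $\varepsilon\to0$, uniformly for $t\in[T-\varepsilon,T]$, the right-hand side is at least

$$
T\Big[\frac{\langle\sigma(1-Y_a)\rangle}{\sigma_T}-\frac{\langle p(1-Y_a)\rangle}{k}\Big]-o(1).
$$

The bracket is positive because $\mathcal D(a)<k/\sigma_T$. So for small $\varepsilon$ we have $w>0$ on the second interval. On the first interval $d=0$, and $w$ stays positive. Hence $\varphi=d/(kw)$ is a schedule, and $(y,w)$ is a cheating cycle for it.

*Step 2: the budget.* On $[0,T-\varepsilon]$ we have $\dot Q=\theta Q$, so $Q=A_\varepsilon\sigma$ there for some constant $A_\varepsilon$. Everywhere $0<Q<k$. Thus (8) gives $A_\varepsilon\to\mathcal D(a)$, and consequently $D=\langle Q\rangle\to\mathcal D(a)$.

*Step 3: stability.* Suppose that the cycle fails to be linearly stable along a sequence $\varepsilon\to0$. Take $\psi$ from Lemma 2, normalized by $\psi(0)=1$. On $[0,T-\varepsilon]$ it solves the linearized logistic equation, so $\psi=\partial_aY_a$ there. It is bounded uniformly in $\varepsilon$, because $\max\xi\le e^{\lambda T}\min\xi$ and $a\le yb\le b(1)$. Passing to the limit in $\langle p'\psi\rangle\le\langle Q\psi\rangle$ gives

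$$
\langle p'(1-Y_a)\,\partial_aY_a\rangle\le\mathcal D(a)\,\langle\sigma\,\partial_aY_a\rangle .
$$

This says that $\mathcal D'(a)\ge0$, a contradiction. ∎

### 4.2. The criterion

We call the period $T$ *affordable* if $D_T\sigma_T<k$, that is,

$$
\frac{D_T\,T}{k}<\frac{1-e^{-\theta T}}{\theta}. \tag{13}
$$

The left-hand side is the maintenance spending of one cycle. The right-hand side is the wealth that a compliant society accumulates in one cycle, starting from nothing and spending nothing on enforcement.

**Theorem 1.**

*(i) If $\Lambda\,C(T)\le1$, no $T$-periodic schedule is hysteretic. Under every such schedule with $D\ge D_T$, all solutions converge to the cheater-free cycle.*

*(ii) If $\Lambda\,C(T)>1$ and $T$ is affordable, some $T$-periodic schedule is bistable.*

*Proof.* (i) A cheating cycle has $ry-\dot y>0$. Lemma 1 gives $\langle Qy\rangle<CD\bar y\le D\bar y/\Lambda$. By (8) and (4),

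$$
D\,(1-\bar y/\Lambda)<\langle p\rangle\le D_T\,(1-\bar y/\Lambda).
$$

Since $\langle p\rangle>0$, the common factor is positive, and so $D<D_T$. The claim follows from Proposition 1.

(ii) As $a\to0$ we have $Y_a=ae^{rt}+O(a^2)$. Hence, by (3) and (9),

$$
\mathcal D(a)=D_T\big[1+(C-1/\Lambda)\,a\langle e^{rt}\rangle+O(a^2)\big].
$$

It follows that $D^*(T)>D_T$. Affordability gives $k/\sigma_T>D_T$. Proposition 2 now provides a schedule with $D>D_T$ and a linearly stable cheating cycle. ∎

Solving $\Lambda C=1$ for the sanction gives the following.

**Corollary 1 (critical sanction).** *Let $\lambda>2\mu$. A hysteretic schedule of period $T$ can exist only if*

$$
F>F_c(T):=\frac{\lambda-rC(T)}{\lambda\,(rC(T)-\mu)}. \tag{14}
$$

*If $T$ is affordable, this condition is also sufficient.*

As $T\to0$, $F_c(T)$ tends to the value $F_c$ of MMN. It decreases with $T$ and becomes negative beyond a finite period (Table 1).

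**Table 1.** The constant (9) and the critical sanction (14) for the reference parameters.

| $T$ (years) | $\to0$ | 1 | 2 | 3 | 4 | $\approx4.30$ |
|---|---|---|---|---|---|---|
| $C(T)$ | 1 | 1.0074 | 1.0283 | 1.0598 | 1.0986 | $10/9$ |
| $F_c(T)$ | 1.25 | 1.16 | 0.90 | 0.54 | 0.13 | 0 |

### 4.3. A single attractor below the threshold

Theorem 1 leaves open the possibility of two stable cheating cycles at a budget below $D_T$. We exclude it when cheating does not grow too much within one period.

**Theorem 2.** *Let $\Lambda\,C(T)\le1$ and $rT\le2/5$. Every $T$-periodic schedule with $D<D_T$ has exactly one cheating cycle. It is linearly stable and attracts every solution with $y(0)>0$.*

*Proof.* It suffices to show that every cheating cycle is linearly stable. Their basins are then disjoint and open, and by Proposition 1 they cover the connected set $\{y>0\}$, so there is exactly one.

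Suppose that a cheating cycle is not linearly stable. With the functions of Lemma 2, put

$$
d=k\varphi w,\qquad \chi=\frac{\gamma\zeta}{w},\qquad \beta=\frac{\langle p'\psi\rangle}{\langle p\rangle},\qquad g=\psi+\beta y .
$$

We estimate the two sides of (10) for this $g$.

*Step 1: the left-hand side is not positive.* Lemma 2 and (8) give

$$
\langle Qg\rangle\ge\beta\langle p\rangle+\beta(D-\langle p\rangle)=\beta D.
$$

From $p'\ge p'(1)$ and (4),

$$
\bar\psi\le\beta(\Lambda-\bar y). \tag{15}
$$

Hence $\bar g\le\beta\Lambda$, and $CD\bar g\le\beta D\le\langle Qg\rangle$.

*Step 2: oscillation bounds.* Put $m=1-\lambda Fy/b$. Since $\Lambda\le1/C<1$, (5) gives

$$
\frac{\lambda Fy}{b}\le\frac{rF}{1+\mu F}=\frac{\Lambda\lambda F}{1+\lambda F}<1,
$$

so $0<m\le1$. Using $0<\lambda c-\mu\le rc$, we obtain

$$
\frac{\dot y}{y}\le rc,\qquad \frac{\dot c}{c}\ge-ry,\qquad \frac{d}{dt}\log(yb)=m\frac{\dot y}{y}\le\lambda c-\mu,\qquad \frac{\dot\xi}{\xi}\ge-\lambda y .
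$$

If a positive periodic function has logarithmic derivative at most $f$, or at least $-f$, with $f\ge0$, then its maximum is at most $e^{T\bar f}$ times its minimum. Write $h=rT$ and use subscripts $\pm$ for maxima and minima. Since $(\lambda c-\mu)+\lambda y=r$,

$$
y_+\le e^{h\bar c}y_-,\qquad c_+\le e^{h\bar y}c_-,\qquad \psi_+\le e^h\psi_- .
$$

The functions $\zeta$ and $w$ are periodic solutions of the same linear equation, with sources $\psi$ and $c$. This fact and (15) give, respectively,

$$
\chi\le\frac{\psi_+}{c_-}\le e^{h(1+\bar y)}\frac{\psi_-}{\bar c},\qquad \beta\ge\frac{\psi_-}{\bar c}.
$$

Averaging $\dot y/y$ also gives $\langle bd\rangle=\lambda\bar c-\mu<\lambda\bar c$.

*Step 3: the right-hand side is positive.* Differentiate $\psi=yb\,\xi$ and use the identity $m(\lambda c-\mu)-yb\,p'=r-2\lambda y$. Together with $ry-\dot y=\lambda y^2+ybd$, this yields

$$
rg-\dot g=\lambda y(2\psi+\beta y)+bd\,\big[m\psi-y(\chi-\beta)\big].
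$$

Discard the nonnegative term $bd\,m\psi$. The bounds of Step 2 and $K\le2\bar K$ give

$$
\langle K(rg-\dot g)\rangle\ge\lambda\bar K\,y_-\psi_-\Big[2+\frac{y_-}{\bar c}-2\big(e^{2h}-e^{h\bar c}\big)\Big].
$$

For $h\le2/5$ we have $y_-/\bar c\ge e^{-h}\bar y\ge\frac23\bar y$. Also, $e^{2h}-e^{h\bar c}$ increases with $h$, so

$$
2\big(e^{2h}-e^{h\bar c}\big)\le2\big(e^{0.8}-1-0.4\,\bar c\big)<1.66+0.8\,\bar y .
$$

The bracket therefore exceeds $0.34-\frac{2}{15}\bar y>0$. By (10), this contradicts Step 1. ∎

**Corollary 2 (critical period).** *Take the reference parameters and $0\le F<F_c$. Let $T_c$ be the unique solution of $\Lambda\,C(T_c)=1$. If $T\le T_c$, every $T$-periodic schedule has a cycle that attracts all solutions with $y(0)>0$. If $T>T_c$, some $T$-periodic schedule is bistable. For police alone ($F=0$), $4.29<T_c<4.30$.*

*Proof.* For $F=0$ we have $1/\Lambda=10/9$, while $C(4.29)=1.1108\ldots$ and $C(4.30)=1.1112\ldots$. Since $T_c$ decreases with $F$, we always have $rT_c<0.387$. The first claim follows from Theorems 1(i) and 2.

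Because $D_T\le0.09$, every period up to $8.6$ is affordable. Given $T>T_c$, choose an integer $n$ with $T_c<T/n\le2T_c$, and apply Theorem 1(ii) to the period $T/n$. ∎

## 5. Can a budget cycle remove hysteresis?

Bad timing lowers the critical sanction. One might hope that good timing raises it, which would allow strong sanctions without a tipping point. We show that this is impossible when

$$
\varphi(t)\le\theta\quad\text{for all }t,\qquad \frac{3D_T}{k}+\frac r\theta<1. \tag{16}
$$

The first condition says that enforcement never costs more than all other public spending together. For the reference parameters the second holds for every $F$. The first then allows peaks of more than ten times the constant maintenance share.

**Lemma 3.** *Let $\varphi$ be a non-constant schedule with $D=D_T$ that satisfies (16). Let $\psi$ be the periodic solution of $\dot\psi=(r-b(1)k\varphi w_0)\psi$ with $\psi(0)=1$. Then $\langle Q\psi\rangle>D_T\langle\psi\rangle$.*

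*Proof.* Put $u=D_T/k<1/3$ and $\kappa=kb(1)$, so that $\kappa u=r$. Define

$$
x=q-u,\qquad v=\theta w_0-(1-u),\qquad S=\frac{\kappa w_0x}{1-u},\qquad \omega=\psi e^{-S},\qquad Z=\frac{(1-u)v}{\theta}-w_0x .
$$

We must show that $\langle x\psi\rangle=\langle\omega x\rangle+\langle\omega x(e^S-1)\rangle$ is positive.

We have $\dot w_0=u-v-\varphi w_0$ and, by (6), $\frac{d}{dt}(qw_0)=q-\varphi w_0$. Therefore

$$
\frac{d}{dt}(w_0x)=x+uv+(1-u)(u-\varphi w_0).
$$

Since $\dot\psi=\kappa(u-\varphi w_0)\psi$, the terms containing $\varphi$ cancel in

$$
\dot\omega=-\frac{\kappa}{1-u}(x+uv)\,\omega,\qquad \dot Z=-x-v .
$$

Averaging $\dot\omega$ gives $\langle\omega v\rangle=-\langle\omega x\rangle/u$. Averaging the derivative of $\omega Z$ then gives

$$
\langle\omega x\rangle=\frac{\kappa u}{(1-u)^2}\,\langle\omega\,(x+uv)Z\rangle. \tag{17}
$$

Next, $x$ and $S$ have the same sign, so $x(e^S-1)\ge xS(1+S/2)$. Since $q>0$ and $w_0\le1/\theta$, we have $S\ge-r/[\theta(1-u)]$. Hence

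$$
x(e^S-1)\ge\frac{\kappa}{(1-u)^2}\Big(1-u-\frac r{2\theta}\Big)w_0x^2. \tag{18}
$$

Write $n=\theta w_0$, which lies in $[\frac12,1]$ because $0\le\varphi\le\theta$. Combining (17) and (18),

$$
\langle x\psi\rangle\ge\frac{\kappa}{\theta(1-u)^2}\Big\langle\omega\Big[n\Big(1-2u-\frac r{2\theta}\Big)x^2+(1-u-un)\,x\,(uv)+(1-u)(uv)^2\Big]\Big\rangle .
$$

By (16), the coefficient of $x^2$ exceeds $(1-u)/4$. The middle coefficient lies between $0$ and $1-u$. The quadratic form in $(x,uv)$ is therefore positive definite at every time. Finally $x\not\equiv0$, since a constant $q$ forces $\varphi=\theta q/(1-q)$ to be constant. ∎

**Theorem 3.** *Let $\lambda>2\mu$ and $F\ge F_c$. Let $\varphi$ be a non-constant schedule of any period, with $D=D_T$, that satisfies (16). Then $\alpha\varphi$ is hysteretic for all $\alpha>1$ sufficiently close to $1$.*

*Proof.* Consider first $\varphi$ itself, and put $M=L+Qw$. By (7),

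$$
\dot M=(Q-D_T)-(Q-D_T/\Lambda)\,y+O(y^2).
$$

As an initial state with $y(0)>0$ tends to $(0,w_0(0))$, we have $y(t)=y(0)\psi(t)(1+o(1))$ uniformly on $[0,T]$. Hence

$$
M(T)-M(0)=-y(0)\,T\big[\langle(Q-D_T/\Lambda)\psi\rangle+o(1)\big].
$$

Since $\Lambda\ge1$, Lemma 3 shows that this is negative for all such initial states in a neighbourhood $U$ of $(0,w_0(0))$.

This has two consequences. First, no solution with $y(0)>0$ converges to the cheater-free cycle, since $M(nT)$ would tend to $+\infty$ while eventually decreasing. Second, no cheating cycle starts in $U$. A cheating cycle with small $y(0)$ has $y\le e^{rT}y(0)$ throughout, so its wealth is close to $w_0$ and it would start in $U$. Thus there is $\delta\in(0,1)$ such that all cheating cycles have $y(0)>\delta$. They also have $w<1/\theta$.

By Proposition 1, the solution starting at $(\delta,1/\theta)$ converges to a cheating cycle. For some $N$ it therefore satisfies $y(NT)>\delta$ and $w(NT)<1/\theta$. These strict inequalities persist for the schedule $\alpha\varphi$ when $\alpha$ is close to $1$. By preservation of order, the $N$-th iterate of its period map sends $[\delta,1]\times[0,1/\theta]$ into itself. Solutions starting in this rectangle must converge to cheating cycles.

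Finally, $w_0$ decreases strictly with $\alpha$. By (2), the budget of $\alpha\varphi$ exceeds $D_T$ when $\alpha>1$. ∎

At $F=F_c$ no constant budget is hysteretic, whereas every other waveform allowed by (16) is hysteretic just above its maintenance level. In this sense the constant budget is the unique best schedule.

**Remark 1.** Timing can make the hysteretic band arbitrarily narrow. Let $F>F_c$, and let $\Phi$ be a constant share above the rescue threshold of MMN. Under this share the solution starting at $(1,0)$ has $y\to0$ exponentially [6, Propositions 2 and 3]. Let $A=\int_0^\infty y\,dt$ for that solution.

Consider the schedules equal to $\Phi$ on $[0,\tau]$ and to $0$ on $(\tau,T)$. Any cheating cycle has $\int_0^\tau y\,dt\le A$ by comparison, and $Q\le ke^{-\theta(T-t)}$ on $(\tau,T)$. By (8), such a cycle can exist only if

$$
D\le D_T+\frac{k\,(A+1/\theta)}{T}.
$$

## 6. How much can a rescue cost?

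Let $D_R(T)$ be the supremum of the budgets of $T$-periodic schedules that have a cheating cycle. By Proposition 1, it is the threshold above which compliance is restored from every initial state, whatever the timing.

**Theorem 4.**

*(i) We have $D_R(T)\ge\min\{D^*(T),k/\sigma_T\}$. If $F=0$ or $\theta\ge2r$, then $D_R(T)\le D^*(T)$. If moreover $D^*(T)\,\sigma_T\le k$, then $D_R(T)=D^*(T)$.*

*(ii) For all parameters and periods, $D_R(T)\le(\lambda/\mu)D_T$. Given $\lambda,\mu,\theta$ and $\varepsilon>0$, there is a period $T$ such that $D_R(T)\ge(\lambda/\mu-\varepsilon)D_T$ whenever $k(1+\lambda F)$ is large enough.*

*Proof.* (i) The lower bound is Proposition 2. For the upper bound, take a cheating cycle. By (8) and $Q=\nu*\sigma$, some translate of $\sigma$ satisfies $D\langle\sigma(\cdot-s)\,c\rangle\le\langle p\rangle$. Move the origin of time so that $s=0$, and extend $\sigma$ continuously to $[0,T]$. The function

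$$
H(t,z)=p(1-z)-D\sigma(t)(1-z)
$$

is concave in $z$, and $\langle H(t,y(t))\rangle\ge0$.

Let $z(t)\in(0,r/\lambda)$ be any Lipschitz function with $\dot z\le z(r-\lambda z)$. Then

$$
\frac{d}{dt}\log p'(1-z)=\frac{2\lambda F\dot z}{b(1-z)}.
$$

This vanishes if $F=0$. Otherwise it is less than $2r$, because $\dot z\le rz(1-z)$ and $\lambda F(1-z)<b(1-z)$. Under either hypothesis, the ratio $R_z(t)=D\sigma(t)/p'(1-z(t))$ is strictly increasing. Note that $\partial_zH(t,z(t))$ has the sign of $R_z(t)-1$.

Choose $t_*\in[0,T]$ with $R_y(t_*)=1$. If there is no such time, take $t_*=0$ when $R_y>1$ and $t_*=T$ when $R_y<1$. Let $Y_a$ be the logistic solution with $Y_a(t_*)=y(t_*)$. Before $t_*$ we have $Y_a\le y$ by comparison, and $R_{Y_a}\le1$. After $t_*$ both inequalities are reversed. Concavity now gives

$$
H(t,y)\le H(t,Y_a)+\partial_zH(t,Y_a)\,(y-Y_a)\le H(t,Y_a).
$$

Hence $\langle H(t,Y_a)\rangle\ge0$, which means $D\le\mathcal D(a)\le D^*(T)$.

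(ii) By (5) and (8), every cheating cycle satisfies $D\mu/\lambda<\langle Qc\rangle=\langle p\rangle<D_T$. This proves the upper bound.

For the lower bound, $b(c)\le b(1)$ gives

$$
\frac{\mathcal D(a)}{D_T}\ge\frac{\langle1-\lambda Y_a/r\rangle}{\langle\sigma(1-Y_a)\rangle},
$$

and the right-hand side depends on neither $k$ nor $F$. Choose $a$ so that $Y_a(T-\sqrt T)=r/(2\lambda)$, and let $T\to\infty$. The numerator tends to $1$. The probability measure $\sigma\,dt/T$ is concentrated within distance $O(1)$ of $T$, where $Y_a\to r/\lambda$, so the denominator tends to $\mu/\lambda$.

Fix $T$ for which the quotient exceeds $\lambda/\mu-\varepsilon$. If $k(1+\lambda F)\ge\lambda r\sigma_T/\mu$, then $k/\sigma_T\ge(\lambda/\mu)D_T$, and the lower bound in (i) proves the claim. ∎

For the reference parameters with long periods and large sanctions, the worst ratio approaches $10$, while constant budgets never exceed $2.78$. Police alone approaches the same ratio $10$ when its efficiency $k$ is large.

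## 7. Discussion

The criterion of MMN extends to periodic budgets through the single factor $C(T)$. This factor is the supremum, over schedules, of the ratio between the cheating that affects enforcement revenue and the average cheating, when cheaters are rare. It exceeds one because wealth is a stock that takes time to accumulate. That lag has no effect on the equilibria of a constant policy, but under a periodic policy it can play the role of a sanction.

**Implications for decision makers.** The maintenance budget does not depend on timing, so observing a compliant society does not reveal whether its schedule is fragile. With the reference parameters, rearranging spending within a year lowers the critical sanction by less than a tenth. A four-year cycle can lower it about tenfold. For police alone and moderate periods, the band of affected budgets is narrow but the collapse is deep. As a numerical illustration, evaluating (12) for $F=0$ and $T=8$ gives $D_R/D_T\approx1.03$. Just above $D_T$, about half of the population cheats in the stable cycle.

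**Limitations.** Education, spontaneous cheating and non-periodic schedules are not covered. For general parameters we have not determined the exact threshold when (13) fails, although Theorem 1(i) remains valid. We do not know whether the condition $rT\le2/5$ in Theorem 2 is necessary, nor how far (16) can be relaxed.

The extremal crackdowns are short and intense, and a cap on $\varphi$ may lengthen the critical period. When $F>0$ they also produce large payoff differences, so the switching probabilities in the derivation of MMN must then be read as rates. This last issue does not arise for police alone.

## 8. Conclusions

In the model without education or spontaneous cheating, the absence of hysteresis under police alone extends to all periodic schedules up to an explicit period. When crackdowns are affordable it extends no further, and for the reference parameters the limit is about 4.30 years. Under the bounds (16), the critical sanction of MMN is the best that any periodic schedule can achieve. Their bound on the relative cost of rescue does not survive periodic timing, and the optimal replacement over all efficiencies and sanctions is $\lambda/\mu$.
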